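# Invariance Pressure of Control Sets as a Function of the Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth systems satisfying the accessibility rank condition, we study how the invariance pressure of a relatively compact control set with nonvoid interior depends on the potential. The limit points of the finite-time pressures form a compact connected set of concave functionals. Conversely, if the control range is a convex body, every nonempty compact connected set of concave functionals occurs, provided that they have the elementary properties of pressure and lie at uniformly bounded distance from $f\mapsto\min f$. In particular, the invariance pressure need not be concave, and the invariance entropy of such a control set need not be a limit.

## 1. Introduction

This paper asks which functions of the potential $f$ can occur as the invariance pressure $P_{inv}(f,K,D)$ of a control set $D$. Colonius, Cossich and Santana [3, Proposition 3.4] show that this function is monotone and commutes with the addition of constants. Convexity, a basic property of topological pressure, is missing from their list. They also show that for the outer pressure of an inner control set the limit superior in the definition may be exchanged for a limit inferior [3, Proposition 5.1]. We will see that the shape of the pressure and the existence of this limit are closely related.

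For controllable hyperbolic linear systems the pressure is $\min f$ plus a constant, and for nonlinear systems there is an upper bound in terms of periodic trajectories [4]. Lower bounds for invariance entropy by escape rates go back to Kawan [7]; cf. also [8, 9]. Matching upper bounds have been obtained under hyperbolicity assumptions by Da Silva and Kawan [6] and, in two extreme cases, in [9]. The recent counterexamples of Yao [14] concern other questions and use Cantor-like sets rather than control sets. For topological pressure on shifts, the corresponding inverse problem was treated by Kucherenko and Quas [10].

Our results concern smooth systems with the accessibility rank condition and relatively compact control sets with nonvoid interior. First, without any hyperbolicity, the sums defining the pressure are determined, up to a factor linear in time, by the volume which a single control can keep in $D$. Hence all limit points of the finite-time pressures are *concave* in $f$. The main result is a converse, for control ranges which are convex bodies and functionals at bounded distance from $\min f$. It implies that in this class the invariance pressures are exactly the monotone functionals which commute with constants and satisfy $P(tf)\ge tP(f)$ for $t\in[0,1]$. It also gives single-input control-affine systems whose lower and upper invariance entropies are any prescribed numbers $0\le h_1\le h_2$.

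Section 2 fixes the setting. Section 3 proves the volume formula and concavity. Section 4 shows that in a strictly nested family of control sets the pressure is a limit, and hence concave, for all but countably many parameters. Section 5 contains the main theorem and its consequences.

## 2. Preliminaries

This section collects the standing assumptions and introduces the functionals to be studied.

### 2.1. Control systems

We consider systems
$$\Sigma:\quad \dot x(t)=F(x(t),\omega(t)),\qquad \omega\in\mathcal U,$$
on a complete Riemannian manifold $M$ of dimension $d$. Here $F$ is of class $C^\infty$, and $\mathcal U$ consists of the measurable functions with values in a compact set $U\subset\mathbb R^m$. The solutions $\varphi(t,x,\omega)$ are assumed to exist for all $t\ge0$. We write $F_u=F(\cdot,u)$, and $\mathcal O^\pm(x)$ for the positive and negative orbits of $x$.

A ***control set*** is a maximal controlled invariant set $D$ with $D\subset\overline{\mathcal O^+(x)}$ for all $x\in D$. We call $(\Sigma,K,D)$ an ***accessible triple*** if

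- the Lie algebra generated by the $F_u$, $u\in U$, has rank $d$ at every point;
- $D$ is a control set with nonvoid interior and compact closure;
- $K\subset D$ is compact with nonvoid interior.

By [5, Lemma 3.2.13], every point of $D$ can then be steered to every $x_0\in\operatorname{int}D$, and $D=\overline{\mathcal O^+(x_0)}\cap\mathcal O^-(x_0)$. Thus $D^-:=\mathcal O^-(x_0)$ is the open set of all points which can be steered into $\operatorname{int}D$. For $x\in D$ we have
$$\varphi([0,\tau],x,\omega)\subset D\iff\varphi(\tau,x,\omega)\in D^-.\tag{2.1}$$

### 2.2. Invariance pressure

A set $\mathcal S\subset\mathcal U$ is ***$(\tau,K,D)$-spanning*** if every $x\in K$ is kept in $D$ during $[0,\tau]$ by some $\omega\in\mathcal S$. By (2.1) and compactness, finite spanning sets suffice. For $f\in C(U):=C(U,\mathbb R)$ put $(S_\tau f)(\omega)=\int_0^\tau f(\omega(t))\,dt$ and
$$a_\tau(f,K,D)=\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{(S_\tau f)(\omega)},\qquad P_\tau(f)=\frac1\tau\log a_\tau(f,K,D),$$
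where $\mathcal S$ runs through the spanning sets. The ***invariance pressure*** [3] and the ***lower invariance pressure*** are
$$P_{inv}(f,K,D)=\limsup_{\tau\to\infty}P_\tau(f),\qquad \underline P_{inv}(f,K,D)=\liminf_{\tau\to\infty}P_\tau(f).$$
For $f=0$ the number $a_\tau$ is the minimal cardinality $r_{inv}(\tau,K,D)$ of a spanning set, and $P_{inv}$ is the invariance entropy.

We call $p:C(U)\to\mathbb R$ a ***rate functional*** if it is monotone, $p(0)\ge0$, and $p(f+c)=p(f)+c$ for $c\in\mathbb R$. It is ***star-shaped*** if $p(tf)\ge t\,p(f)$ for $t\in[0,1]$. The ***excess*** of a functional $p$ is $\sup_f\,(p(f)-\min f)$.

Rate functionals are $1$-Lipschitz for the supremum norm $\|\cdot\|$. We give them the topology of pointwise convergence. It is metrizable, and the sets $\{p;\ p(0)\le L\}$ are compact. The ***limit set*** $\Omega(D)$ is the set of limit points of $P_\tau$ as $\tau\to\infty$.

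## 3. Properties of invariance pressure on control sets

In this section $(\Sigma,K,D)$ is an accessible triple. We derive the restrictions which every limit set must satisfy. Constants $c,C>0$ are independent of $\tau$, $f$ and $\omega$.

### 3.1. Elementary properties

The second assertion below is a quantitative form of [3, Proposition 4.2].

**Proposition 3.1.** *(i) Each $P_\tau$ is a star-shaped rate functional.*

*(ii) For every nonempty compact $K_1\subset D$ there is $C$ such that*
$$a_{\tau'}(f,K_1,D)\le e^{C(1+\|f\|)}a_\tau(f,K,D)\quad\text{whenever }|\tau-\tau'|\le1.$$

*Proof.* Assertion (i) follows from the definition and from $\sum x_i^t\ge(\sum x_i)^t$ for $x_i>0$, $t\in[0,1]$. For (ii), finitely many controls suffice to steer all points of $K_1$ into $\operatorname{int}K$, in times belonging to some interval $[1,T]$. Follow each of them by each element $\omega$ of a $(\tau,K,D)$-spanning set. By (2.1) the result is $(\tau',K_1,D)$-spanning, and the new integrals are at most $(S_\tau f)(\omega)+(2T+1)\|f\|$. ∎

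### 3.2. Invariance pressure and volume

Since we assume no regularity of $\partial D$, we need a quantitative form of accessibility. The passage from the rank condition to a Jacobian of finite order is familiar from Christ, Nagel, Stein and Wainger [2].

**Lemma 3.2.** *There are $J,N\in\mathbb N$ and $C>0$ with the following property. For every small $\delta>0$ there are maps $g_1,\dots,g_J$, each the backward flow of a control over a time at most $C\delta$, such that for every $x\in\overline D$ the ball of radius $\delta^N$ around some $g_i(x)$ lies in $\mathcal O^-(x)$.*

*Proof.* By compactness it suffices to work in a chart near a point $x_1\in\overline D$. Choose iterated brackets $Z_1,\dots,Z_d$ of the $F_u$, of lengths $k_1,\dots,k_d$, which form a basis at $x_1$. The corresponding commutators of flows are compositions $\Phi_i(t)$ of maps $e^{\pm tF_u}$ with
$$\Phi_i(t)x=x+t^{k_i}Z_i(x)+O(t^{k_i+1}).$$
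Hence the Jacobian determinant of $(t_1,\dots,t_d)\mapsto\Phi_d(t_d)\cdots\Phi_1(t_1)x_1$ is
$$\Big(\prod_i k_it_i^{k_i-1}\Big)\big(\det(Z_1,\dots,Z_d)(x_1)+O(|t|)\big),$$
which is not flat at $0$. This map is a linear map followed by $\Gamma(x_1,\cdot)$, where
$$\Gamma(x,t)=e^{-t_nF_{u_n}}\cdots e^{-t_1F_{u_1}}x$$
for suitable $u_1,\dots,u_n\in U$. By the Cauchy–Binet formula, some $d\times d$ minor $\Delta(x,t)$ of $\partial_t\Gamma$ has a Taylor coefficient at $t=0$, of order $k$ say, which is bounded away from zero for $x$ near $x_1$.

The maximum modulus on the grid $\{1,\dots,k+1\}^n$ is a norm on the polynomials of degree at most $k$. By Taylor's formula, for such $x$ and small $\delta$ there is therefore a grid point $\theta$ with $|\Delta(x,\delta\theta)|\ge c\delta^k$. Vary the $d$ times belonging to this minor within distance $\delta^{k+2}$ of $\delta\theta$. They remain positive, the inverse of the derivative is $O(\delta^{-k})$, and the second derivatives are bounded. By the inverse function theorem, the image contains the ball of radius $\delta^{2k+3}$ around $\Gamma(x,\delta\theta)$. Take the maps $\Gamma(\cdot,\delta\theta)$ as the $g_i$. ∎

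**Lemma 3.3.** *Let $B'\subset\operatorname{int}D$ be compact. There are $c,T>0$ and a random control of random duration at most $T$ whose endpoint map $\Theta$ is uniformly Lipschitz on $K$ and satisfies*
$$\operatorname{Prob}(\Theta(x)\in E)\ge c\operatorname{vol}E\quad\text{for all }x\in K\text{ and all Borel sets }E\subset B'.$$

*Proof.* Fix $x_0\in\operatorname{int}D$. By Krener's construction (cf. [13, Chapter 4]) there are $u_1,\dots,u_d\in U$ such that $t\mapsto e^{t_dF_{u_d}}\cdots e^{t_1F_{u_1}}x_0$ has rank $d$ at some $t^0\in(0,\infty)^d$ whose image lies in $\operatorname{int}D$.

Given $(x,x')\in K\times B'$, steer $x$ to $x_0$, apply these $d$ flows, and then apply a control steering the image of $t^0$ to $x'$. Let $t$ be uniformly distributed in a small cube around $t^0$. The inverse function theorem with parameters gives the required inequality for initial states near $x$ and for subsets $E$ of a neighborhood of $x'$. Cover $K\times B'$ by finitely many such product neighborhoods, and choose one of the corresponding families at random. ∎

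Fix a compact set $B\subset\operatorname{int}D$ with nonvoid interior and put
$$B(\tau,\omega)=\{x\in B;\ \varphi([0,\tau],x,\omega)\subset D\},\qquad b_\tau(f)=\inf_{\omega\in\mathcal U}\frac{e^{(S_\tau f)(\omega)}}{\operatorname{vol}B(\tau,\omega)}.$$
The first inequality in the next theorem is the escape rate argument of [7]. The second adapts Rogers' covering by random translates [11].

**Theorem 3.4.** *There is $C$ such that for all $\tau\ge1$ and $f\in C(U)$*
$$e^{-C(1+\|f\|)}\,b_\tau(f)\le a_\tau(f,K,D)\le e^{C(1+\|f\|)}\,\tau\,b_\tau(f).$$
*Moreover, $P_\tau(0)\le C$.*

*Proof.* If $\mathcal S$ is finite and $(\tau,B,D)$-spanning, then
$$\operatorname{vol}B\le\sum_{\omega\in\mathcal S}\operatorname{vol}B(\tau,\omega)\le b_\tau(f)^{-1}\sum_{\omega\in\mathcal S}e^{(S_\tau f)(\omega)}.$$
Together with Proposition 3.1(ii) this gives the first inequality.

For the second, fix $\omega$ such that $E=B(\tau,\omega)$ has positive volume. Such controls exist by (2.1). Write $\phi=\varphi(\tau,\cdot,\omega)$, and let $B'\subset\operatorname{int}D$ be a compact neighborhood of $B$.

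**Step 1.** We replace $E$ by a set which tolerates exponentially small errors. Let $\Lambda_0$ bound the derivatives of the $F_u$ on the $1$-neighborhood of $\overline D$. Apply Lemma 3.2 with $\delta=\delta_1e^{-(\Lambda_0+1)\tau}$, where $\delta_1$ is a small constant. Since $\phi(E)\subset D$, there are an index $i$ and a Borel set $E_i\subset E$ with $\operatorname{vol}E_i\ge\operatorname{vol}E/J$ such that the $\delta^N$-neighborhood of $g_i\phi(E_i)$ lies in $D^-$.

By Gronwall's inequality, the injective map $\Psi=\phi^{-1}g_i\phi$ is defined near $E_i$, and the trajectories of $x\in E_i$ and $\Psi(x)$ stay within distance $C\delta_1e^{-\tau}$ on $[0,\tau]$. Liouville's formula gives
$$\big|\log|\det D\Psi(x)|\big|\le C\delta+C\delta_1\tau e^{-\tau}\le1.$$
Thus $E'=\Psi(E_i)$ lies in $B'$ and $\operatorname{vol}E'\ge c\operatorname{vol}E$. Moreover, with $\varepsilon=\delta^Ne^{-\Lambda_0\tau}$, the map $\phi$ sends the $\varepsilon$-neighborhood of $E'$ into $D^-$.

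**Step 2.** Choose a net in $K$ so fine that, for every realization $\Theta$ in Lemma 3.3, the images of a point of $K$ and of its nearest net point have distance less than $\varepsilon$. At most $e^{C\tau}$ net points are needed. Take $n$ independent copies of $\Theta$. The probability that some net point is sent into $E'$ by none of them is at most $e^{C\tau}\exp(-cn\operatorname{vol}E')$. This is less than $1$ for some $n\le C\tau/\operatorname{vol}E$.

Fix a successful outcome, and follow each of its $n$ controls by $\omega$. By Step 1 and (2.1), these controls form a $(\tau,K,D)$-spanning set. Each has integral at most $(S_\tau f)(\omega)+2T\|f\|$, which proves the second inequality. Keeping only one control for each net point gives $a_\tau(0,K,D)\le e^{C\tau}$. ∎

**Corollary 3.5.** *The limit set $\Omega(D)$ is independent of $K$. It is nonempty, compact and connected, and it consists of concave rate functionals. Omitting $K$ and $D$ from the notation, we have*
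$$P_{inv}(f)=\max_{p\in\Omega(D)}p(f),\qquad \underline P_{inv}(f)=\min_{p\in\Omega(D)}p(f).$$
*In particular, $\underline P_{inv}$ is concave, and for $f,g\in C(U)$ and $t\in[0,1]$*
$$P_{inv}(tg+(1-t)f)\ge t\,P_{inv}(g)+(1-t)\,\underline P_{inv}(f).\tag{3.1}$$

*Proof.* By Theorem 3.4, the $P_\tau$, $\tau\ge1$, lie in a compact set of rate functionals. Proposition 3.1(ii) gives independence of $K$ and shows that the distance from $P_\tau$ to $P_{\tau'}$ tends to zero for $|\tau-\tau'|\le1$, $\tau\to\infty$. Hence the limit set is nonempty, compact and connected, and the two formulas hold.

The functional $\frac1\tau\log b_\tau$ is an infimum of affine functionals, and its difference from $P_\tau$ tends to zero pointwise. So every $p\in\Omega(D)$ is concave. For (3.1), use a $p\in\Omega(D)$ with $p(g)=P_{inv}(g)$. ∎

## 4. Invariance pressure for nested control sets

By Corollary 3.5, the invariance pressure is concave whenever it is a limit for all potentials. Here we show that this is the typical case in families of the kind used to define inner control sets. The concatenation argument is that of [8, Proposition 2.16] and [3, Proposition 5.1].

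**Proposition 4.1.** *Let $(\Sigma_\rho,K,D_\rho)$, $\rho\in[0,1]$, be accessible triples with a common right-hand side $F$ and increasing control ranges $U_\rho$. Suppose that $\overline{D_\rho}\subset\operatorname{int}D_{\rho'}$ for $\rho<\rho'$. Then, for all but countably many $\rho$, the pressure $P_{inv}(f,K,D_\rho)$ of $\Sigma_\rho$ is a limit for every $f\in C(U_\rho)$ and is concave in $f$.*

*Proof.* Let $\rho<\rho'$ and $0\le f\in C(U_1)$. A finite number $J$ of $U_{\rho'}$-valued controls, of durations at most $T$, suffice to steer all points of $\overline{D_\rho}$ into $K$. Alternating them with the elements of a $(\tau,K,D_\rho)$-spanning set gives
$$a_t(f,K,D_{\rho'})\le\big(Je^{T\|f\|}a_\tau(f,K,D_\rho)\big)^{\lceil t/\tau\rceil}.$$
Letting $t\to\infty$ and then $\tau\to\infty$, we get $P_{inv}(f,K,D_{\rho'})\le\underline P_{inv}(f,K,D_\rho)$. Adding constants extends this to all $f$.

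For fixed $f$, the open intervals between the lower and upper pressures of the $D_\rho$ are therefore pairwise disjoint, so only countably many are nonempty. Apply this to a countable dense subset of $C(U_1)$. The assertion follows from Lipschitz continuity, Tietze's theorem and Corollary 3.5. ∎

## 5. Control sets with prescribed invariance pressure

We now prove the main result, a converse of Corollary 3.5. In form it resembles Sigmund's description of the limit sets of empirical measures [12]. A ***convex body*** is a compact convex set with nonvoid interior.

**Theorem 5.1.** *Let $U\subset\mathbb R^m$ be a convex body and $0\le L<\infty$. Let $\Omega$ be a nonempty compact connected set of concave rate functionals on $C(U)$, each of excess at most $L$.*

*(i) There is an accessible triple on $\mathbb R^{2m+4}$ with control range $U$ and $\Omega(D)=\Omega$.*

*(ii) There is a control-affine accessible triple on $\mathbb R^{2m+4}$ with control range $U$ such that $\Omega(D)$ and $\Omega$ have the same set of restrictions to the convex potentials.*

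The system has a "clock" $s$, which the control can set back but not forward, and a "battery" $r$, which recharges extremely slowly when it is low. Setting the clock back uses up the battery. The $(r,s)$-plane contains a sequence of windows. In the $n$th window the expansion rate of a coordinate $z$ drops to a value $h_n$, provided that the control follows a prescribed loop $\gamma_n$. For a given horizon $\tau$, windows of large index cannot be reached in time, and windows of small index cannot be used for long enough.

*Proof.* After an affine change of the control values, $0\in\operatorname{int}U$ and $\operatorname{diam}U\le1/2$. Put $\Lambda=L+2$ and
$$\zeta(s)=s^2e^{-1/s},\qquad\eta(s)=s^{-1}e^{-1/s}\qquad(s>0),$$
with $\zeta=\eta=0$ for $s\le0$. Let $T_n=1/\zeta(e^{-n/3})$ and $R_n=\exp(e^{n-1})$. Fix $n_0\ge20$ such that
$$R_n\exp(-e^{n-1/2})<\tfrac15e^{-n}\ \text{ for }n\ge n_0,\qquad\sum_{n\ge n_0}\frac{T_n}{R_n}\le\frac1{2\Lambda}.\tag{5.1}$$
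Throughout, $\tau$ is large, $\ell=\log\tau$ and $j=\log\ell$. The symbols $O$ and $o$ refer to $\tau\to\infty$. They may depend on $f$, but not on controls, initial states or the index $n$.

**Step 1: Loops and rates.** Since $\Omega$ is compact and connected, it is the set of limit points of a sequence $p_k\in\Omega$ whose consecutive distances tend to zero. Let $(f_i)$ be dense in $C(U)$.

At $f_i$ the concave functional $p_k$ has a supporting affine majorant $f\mapsto h+\nu(f)$. Monotonicity and commutation with constants force $\nu$ to be a probability measure. Moreover, $h\ge p_k(0)\ge0$ and $h=p_k(f_i)-\nu(f_i)\le L$. Each such $\nu$ is a weak limit of distributions of smooth $1$-periodic curves in $\operatorname{int}U$. Hence there is a list $\mathcal L_k$ of $k$ pairs $(\gamma,h)$, consisting of such a curve and a number $h\in(0,L+1]$, with
$$\Big|\min_{(\gamma,h)\in\mathcal L_k}\Big(h+\int_0^1f_i(\gamma(t))\,dt\Big)-p_k(f_i)\Big|\le\frac1k\qquad(i\le k).$$

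Choose integers $n_1\ge n_0$ and $n_{k+1}\ge5n_k$. For $n_k\le n<n_{k+1}$, let $(\gamma_n,h_n)$ run cyclically through $\mathcal L_k$. If the $n_k$ are large enough, then
$$h_n\ge\tfrac1n,\qquad\gamma_n(\mathbb R)\subset(1-\tfrac1n)U,\qquad\|\gamma_n\|_{C^{k+1}}\le n\qquad(n\ge n_k).\tag{5.2}$$
Put $A_n(f)=h_n+\int_0^1f(\gamma_n(t))\,dt$, and define $k=k(\tau)$ by $n_k\le2j<n_{k+1}$. The indices in $[2j,9j]$ use only $\mathcal L_k$ and $\mathcal L_{k+1}$, and those in $[5j,6j]$ exhaust at least one of these lists. By Lipschitz continuity, every $f\in C(U)$ therefore satisfies
$$\min_{2j\le n\le9j}A_n(f)=p_{k(\tau)}(f)+o(1),\qquad\min_{5j\le n\le6j}A_n(f)=p_{k(\tau)}(f)+o(1).\tag{5.3}$$

The function $k(\tau)$ is nondecreasing and takes all large integer values. By Theorem 3.4 it thus suffices to construct a system with
$$\tfrac1\tau\log b_\tau(f)=p_{k(\tau)}(f)+o(1)\tag{5.4}$$
for all $f$ in case (i), and for all convex $f$ in case (ii).

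**Step 2: The system.** For $n\ge n_1$ define the disjoint windows
$$W_n=\{(r,s);\ r>0,\ |\log r+n|\le\tfrac13,\ e^{-n/3}\le s\le e^{-n/8}\}.$$
Choose smooth $\chi,\tilde\chi:\mathbb R\to[0,1]$ supported in $(-\frac13,\frac13)$ and $(3,8)$, and equal to $1$ on $[-\frac16,\frac16]$ and $[4,7]$, respectively. Put $\chi_n(r,s)=\chi(\log r+n)\,\tilde\chi(n/\log(1/s))$ on $W_n$, and $\chi_n=0$ elsewhere.

Let $q:\mathbb R^m\to[0,1]$ be smooth, vanish exactly at $0$, and equal $1$ outside the ball of radius $\frac14\operatorname{diam}U$. The state is $(w,v,r,s,y,z)$ with $w,v\in\mathbb R^m$. Put $\xi=u$ in case (i) and $\xi=w$ in case (ii). With $y_n=\Lambda-h_n\in[1,\Lambda]$ define, for $s>0$,
$$q_n=q(\xi-\gamma_n(s^{-4})),\qquad Y=\sum_n\chi_ny_n,\qquad Q=1-\sum_n\chi_n(1-q_n),$$
$$G=\eta(s)\,\big(Y-y-Qy/s\big).$$
For $s\le0$ put $G=0$. On $W_n$ we have $n\le8\log(1/s)$ and $1/r\le2s^{-8}$. By (5.2), each derivative of $Y$ and $Q$ is therefore bounded by a power of $1/s$ as $s\to0$. Since $\eta$ is flat at $0$, the function $G$ is $C^\infty$ and flat along $s=0$.

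Choose a smooth curve $w^0$ supported in $(0,1)$, with $w^0_1\not\equiv0$, so small that $\omega_0=w^0+2\dot w^0+\ddot w^0$ has values in $U$ and $\kappa:=\frac14\int_0^1(\dot w^0_1)^2dt\le\frac12$. We need two more smooth functions:

- $\beta(r)\in[0,\zeta(\frac12)]$ vanishes for $r\le\frac14$ and equals $\zeta(\frac12)$ for $r\ge\frac12$;
- $\sigma(r,s,y)\in[0,\kappa]$ is supported in the open ball of radius $\frac14$ around $(1,\frac12,0)$ and equals $\kappa$ at its center.

The system is
$$\begin{aligned}
\dot w&=v, &\qquad \dot r&=\kappa(1-r)\zeta(r)-v_1^2+\sigma v_1,\\
\dot v&=u-w-2v, & \dot s&=\beta(r)-\zeta(s)+v_1^4+\sigma v_1,\\
\dot z&=(\Lambda-y)(z+v_1), & \dot y&=G-v_1^6+\sigma v_1.
\end{aligned}\tag{5.5}$$
It is control-affine in case (ii). It is forward complete: $(w,v)$ stays bounded, $r$ and $s$ grow at most linearly, and the equations for $y$ and $z$ are linear in these variables up to locally bounded terms. We write $\lambda=\Lambda-y$. Note that $z$ does not enter the other equations.

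**Step 3: Accessibility and the control set.** Near any point with $s>0$, the function $G$ is independent of $u$ as $u$ ranges over a suitable open subset of $U$. In case (i) this follows from the choice of $q$. At points with $s\le0$, the flat function $G$ contributes to no bracket. In either case we may use the fields $\partial_{v_i}$ when computing the rank.

Bracketing $F_u$ six times with $\partial_{v_1}$ gives a constant multiple of $\partial_y$. Bracketing four times and twice then gives the directions $\partial_s$ and $\partial_r$. Modulo these, $[\partial_y,[\partial_{v_1},F_u]]=-\partial_z$. Finally, the brackets $[\partial_{v_i},F_u]$ give the $\partial_{w_i}$. So the rank condition holds everywhere.

For $w\in\operatorname{int}U$, the point $x_w=(w,0,1,\frac12,0,0)$ is an equilibrium for $u=w$. Its linearization consists of the $(w,v)$-equations and four equations $\dot x_i=\mu_ix_i+d_iv_1$ with $d_i\ne0$. The $\mu_i$ are the distinct nonzero numbers $-\kappa/e$, $-2e^{-2}$, $-6e^{-2}$ and $\Lambda$. By the Hautus test [13, Chapter 3] the linearization is controllable, so $x_w$ is interior to a control set. As $\operatorname{int}U$ is connected, this is the same control set $D$ for all $w$.

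The closed set
$$X=\{w\in U,\ w+v\in U,\ r\le2,\ 0\le s\le1,\ -1-s\le y\le\Lambda\}$$
is forward invariant. Indeed, $\frac d{dt}(w+v)=u-(w+v)$ and $\dot w=(w+v)-w$ preserve the first two conditions, which imply $|v|\le\frac12$. Furthermore:

- $\dot r\le0$ for $r\ge2$;
- $\dot s\ge0$ for $s\le0$, and $\dot s<0$ for $s\ge1$;
- $\dot y\le0$ for $y\ge\Lambda$, and $\dot y+\dot s\ge\eta(s)-\zeta(s)\ge0$ for $y\le-1$.

The subsets of $X$ where $r\le0$ or $|z|>1$ are also forward invariant, and they contain no $x_w$. Hence
$$D\subset X\cap\{r>0,\ |z|\le1\},$$
so $D$ is bounded.

Let $K=B\subset\operatorname{int}D$ be a cube of side at most $\frac14$ centered at $x_0$. Where $\sigma=0$ and $0<s\le1$, we have $\dot s\ge-\zeta(s)$, and therefore
$$\frac d{dt}e^{1/s}\le1,\qquad\frac d{dt}\frac1{\eta(s)}\le s(1-s)\le\frac14.\tag{5.6}$$
Since $s\ge\frac14$ on $B$ and on $\operatorname{supp}\sigma$, every solution starting in $B$ satisfies on $[0,\tau]$
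$$s>0,\qquad e^{1/s}\le e^4+t\le2\tau,\qquad 1/s\le2\ell,\qquad 1/\zeta(s)\le8\ell^2\tau.\tag{5.7}$$

**Step 4: The time spent in the windows.** In Steps 4 and 5 we consider a solution which starts in $B$ and stays in $D$ during $[0,\tau]$.

Suppose that it is in $W_n$ at time $t'$, and put $I'=[t',t'+R_n]\cap[0,\tau]$. As long as $r\le e^{-n+1/2}$, we have $\dot r\le\exp(-e^{n-1/2})-v_1^2$. By (5.1), the bound $r<e^{-n+1/2}$ persists throughout $I'$. Thus $\beta=\sigma=0$ on $I'$, and no window of smaller index is visited there. Since $r$ and $s$ stay positive,
$$\int_{I'}v_1^2\,dt\le2e^{-n},\qquad\int_{I'}\zeta(s)\,dt\le s(t')+\int_{I'}v_1^4\,dt\le1.\tag{5.8}$$
On $W_n$ we have $\zeta(s)\ge1/T_n$, so the solution spends time at most $T_n$ in $W_n$ during $I'$. Consequently, it spends time at most $T_n(1+t/R_n)$ in $W_n$ during $[0,t]$.

Let $t_0$ be the first time at which a window of index $n\ge3\log(\ell/2)$ is visited, with $t_0=\tau$ if there is none. Smaller indices have $T_n\le\ell^2\sqrt\tau$. By (5.1), the total time spent in windows before $t_0$ is at most $t_0/(2\Lambda)+o(\tau)$.

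Put $t_1=\min\{t_0+\ell^2\sqrt\tau,\tau\}$ and suppose that $t_1<\tau$. Indices $n\ge3\log(\ell/2)$ have $R_n\ge\tau$. Hence (5.8) holds on $[t_0,\tau]$, and the indices of the windows visited there never decrease. By (5.8), we have $s\le2/\ell$ at some time in $[t_0,t_1]$. It follows that on $[t_1,\tau]$
$$\beta=\sigma=0,\qquad\int_{t_1}^\tau v_1^2\,dt\le\frac{16}{\ell^3},\qquad s\le\frac3\ell,\qquad\eta(s)\ge\frac\ell{6\tau}.\tag{5.9}$$
By (5.7), all visited windows have $n\le8\log(2\ell)$. So $[t_1,\tau]$ splits into at most $9j$ intervals, on each of which at most one window $W_n$ is visited, with $2j\le n\le9j$.

**Step 5: The lower bound.** Let
$$\mu=\min\Big\{\min f+L,\ \min_{2j\le n\le9j}A_n(f)\Big\}.$$
By (5.3) and the bound on the excess, $\mu\ge p_{k(\tau)}(f)-o(1)$. We claim that
$$\int_0^\tau(f(\xi)+\lambda)\,dt\ge\mu\tau-o(\tau).\tag{5.10}$$

First consider $[0,t_0]$. By (5.6),
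$$\frac d{dt}\frac{(y-1)^+}{\eta(s)}\le Y-\frac34(y-1)^+.$$
Here $Y\le\Lambda$ vanishes outside the windows, and $y(0)\le1$. Step 4 therefore gives $\int_0^{t_0}(y-1)^+dt\le t_0+o(\tau)$, whence $\int_0^{t_0}\lambda\,dt\ge Lt_0-o(\tau)$. This is the required estimate on $[0,t_0]$. The interval $[t_0,t_1]$ has length $o(\tau)$.

Now let $I\subset[t_1,\tau]$ be one of the intervals from Step 4, with index $n$. On $I$ we have $Y\le y_n$ and $Q\ge q_n$, so
$$\frac d{dt}(y-y_n)^+\le-\eta(s)(y-y_n)^+,\qquad\frac d{dt}\frac{y^+}{\eta(s)}\le\Lambda-\frac{q_ny^+}s.$$
Put $\pi=\min\{y^+/y_n,1\}$, so that $\pi\le y^+$. Integrating and using (5.9), we obtain
$$\int_I(y-y_n)^+dt=O(\tau/\ell),\qquad\int_I\pi q_n\,dt=O(\tau/\ell).\tag{5.11}$$

Next we show that $\pi$ varies too slowly to select a part of the loop $\gamma_n$. Let $H$ be the periodic function with $H(0)=0$ and $H'=f\circ\gamma_n+h_n-A_n(f)$. Then $|H|,|H'|\le2\|f\|$. With $\psi(s)=\frac14s^3e^{1/s}$, the equation for $s$ gives
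$$H'(s^{-4})=\psi(s)\frac d{dt}H(s^{-4})+H'(s^{-4})\frac{v_1^4}{\zeta(s)}.$$
By (5.7) and (5.9), $\int_Iv_1^4/\zeta(s)\,dt=O(\tau/\ell)$ and $\psi(s)=O(\tau/\ell^3)$. Moreover, $|G|\le C\eta(s)/s$, $\psi(s)\eta(s)/s=s/4$ and $|\psi'(s)|\le se^{1/s}$. Hence $|\frac d{dt}(\pi\psi(s))|\le C(s+\tau v_1^4)$, and integration by parts yields
$$\int_I\pi\,H'(s^{-4})\,dt=O(\tau/\ell).\tag{5.12}$$

For every $\varepsilon>0$ there is $C_\varepsilon$ with $f(u)\ge f(u')-\varepsilon-C_\varepsilon q(u-u')$ for all $u,u'\in U$. Thus on $I$
$$\begin{aligned}
f(\xi)+\lambda&\ge\pi\,(f(\xi)+h_n)+(1-\pi)(\min f+\Lambda)-(y-y_n)^+\\
&\ge\mu-\varepsilon+\pi H'(s^{-4})-C_\varepsilon\pi q_n-(y-y_n)^+.
\end{aligned}$$
Integrate, use (5.11) and (5.12), and sum over the at most $9j$ intervals. Since $j/\ell\to0$ and $\varepsilon$ is arbitrary, (5.10) follows.

In case (i), $\int_0^\tau f(\xi)\,dt=(S_\tau f)(\omega)$. In case (ii),
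$$w(t)=e^{-t}w(0)+te^{-t}(w(0)+v(0))+\int_0^t(t-t')e^{-(t-t')}\omega(t')\,dt'$$
is an average of points of $U$. For convex $f$, Jensen's inequality gives $\int_0^\tau f(\xi)\,dt\le(S_\tau f)(\omega)+O(1)$.

Finally, fix the control and all initial coordinates except $z$. The values $z(0)$ with $|z(\tau)|\le1$ form an interval of length $2\exp(-\int_0^\tau\lambda\,dt)$. By (5.10) and Fubini's theorem,
$$\operatorname{vol}B(\tau,\omega)\le\exp\big((S_\tau f)(\omega)-\mu\tau+o(\tau)\big).$$
This proves "$\ge$" in (5.4).

**Step 6: A control which uses the $n$th window.** Let $5j\le n\le6j$, so that $\ell^{-6}\le e^{-n}\le\ell^{-5}$. Fix $T'$ such that $e^{-T'}$ is less than half the side of $B$.

Starting at $x_0$, apply $u=0$ for time $T'$, and then repeat the control $\vartheta\omega_0$ on $\lceil1/\kappa\rceil$ unit intervals, where $\vartheta\in[0,1]$. The final time $T$ is independent of $\tau$, and $w(T)=v(T)=0$. For $\vartheta=0$ we get $r(T)=1$. For $\vartheta=1$ we get $r(T)<0$, because $\dot r\le2\kappa-v_1^2$. Choose $\vartheta$ such that $r(T)=e^{-n}$. This defines $\omega$ on $[0,T]$.

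Let $\alpha:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On $[T,\tau]$ put
$$\bar w(t)=\alpha(t/\sqrt\tau)\,\gamma_n(\log^4t),\qquad\omega=\bar w+2\dot{\bar w}+\ddot{\bar w}.$$
By (5.2), $\bar w\in(1-\frac1n)U$ and $|\dot{\bar w}|+|\ddot{\bar w}|\le\ell^4/t$. Since $\bar w=0$ for $t\le\sqrt\tau$, the control $\omega$ has values in $U$. Integration by parts gives $\int_{2\sqrt\tau}^\tau H'(\log^4t)\,dt=O(\tau/\ell^3)$. By uniform continuity of $f$, it follows that
$$(S_\tau f)(\omega)=\tau\,(A_n(f)-h_n)+o(\tau).\tag{5.13}$$

Consider any initial value of $(w,v,r,s,y)$ within distance $1/\tau$ of that of $x_0$. Then $r(T)=e^{-n}+O(1/\tau)$, and $(w,v)=(\bar w,\dot{\bar w})+O(1/\tau)$ on $[T,\tau]$. Hence
$$\int_T^\tau v_1^2\,dt=O(\ell^8\tau^{-1/2}),\qquad\int_T^\tau v_1^4\,dt=O(\ell^{16}\tau^{-3/2}).$$
Also $\tau\zeta(2e^{-n})\le\tau e^{-\ell^5/2}$. Therefore $r=e^{-n}+O(\tau^{-1/3})$ on $[T,\tau]$. In particular, $\frac d{dt}e^{1/s}=1-v_1^4/\zeta(s)$ there, and (5.7) gives $e^{1/s(t)}=t+O(1)$.

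On $[2\sqrt\tau,\tau]$ we conclude that $\chi_n(r,s)=1$ and $s^{-4}=\log^4t+O(\ell^3/\sqrt\tau)$. Thus $Q=q_n=O(\tau^{-1/3})$, and
$$\dot y=\eta(s)\big(y_n-y+O(\tau^{-1/4})\big),\qquad\eta(s)\ge\frac\ell{6\tau}.$$
Hence $|y(t)-y_n|\le C\exp(-\ell(t-2\sqrt\tau)/(6\tau))+C\tau^{-1/4}$, which implies
$$\int_0^\tau\lambda\,dt=h_n\tau+o(\tau),\qquad\lambda(\tau)\ge\frac1{2n}.\tag{5.14}$$

**Step 7: The upper bound.** We show that the solutions of Step 6 lie in $D^-$ at time $\tau$ whenever $|z(\tau)|\le\tau^{-1/2}$. For $\theta\in[-1,1]$ continue the solution by prescribing
$$v(\tau+t)=(1-t)\,v(\tau)+\theta\,\tau^{-1/4}\,t(1-t)\,e_1\qquad(0\le t\le1),$$
where $e_1$ is the first unit vector, and $v=0$ afterwards. The required control $u=w+2v+\dot v$ is within $O(\tau^{-1/4})$ of $\bar w(\tau)$, so it has values in $\operatorname{int}U$.

On $[\tau,\tau+1]$ we still have $r=e^{-n}+O(\tau^{-1/3})$. Hence $y\le\max\{y_n,y(\tau)\}$, and so $\frac1{2n}\le\lambda\le\Lambda+2$ there. We get $z(\tau+1)=0$ precisely if $z(\tau)$ equals
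$$Z(\theta)=-\int_\tau^{\tau+1}\lambda(t)\,e^{-\int_\tau^t\lambda}\,v_1(t)\,dt.$$
The function $Z$ is continuous, and
$$\mp Z(\pm1)\ge c\,\tau^{-1/4}/n-C\ell^4/\tau\ge\tau^{-1/2}.$$
So $z(\tau+1)=0$ for a suitable $\theta$. From then on $v=0$ and $z=0$, and successively $r\to1$, $s\to\frac12$ and $y\to0$. The solution converges to some $x_w\in\operatorname{int}D$, as required.

The initial values $z(0)$ with $|z(\tau)|\le\tau^{-1/2}$ form an interval of length $2\tau^{-1/2}\exp(-\int_0^\tau\lambda\,dt)$. For them, $|z(T')|\le1$ by Step 3. On $[0,T']$ we have $\lambda\ge1$ and $v=O(1/\tau)$, so $|z(0)|\le e^{-T'}+O(1/\tau)$. Hence these initial states lie in $B$, and by (2.1) they lie in $B(\tau,\omega)$. By (5.14),
$$\operatorname{vol}B(\tau,\omega)\ge c\,\tau^{-(2m+3)}\,\tau^{-1/2}\,e^{-h_n\tau-o(\tau)}.$$
With (5.13) this gives $\frac1\tau\log b_\tau(f)\le A_n(f)+o(1)$ for all $n\in[5j,6j]$. By (5.3), "$\le$" in (5.4) follows. ∎

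The theorem determines the possible pressures. The envelope argument below extends the representation of star-shaped risk measures by Castagnoli et al. [1, Theorem 2].

**Corollary 5.2.** *Let $U$ be a convex body, and let $\underline P,P:C(U)\to\mathbb R$, where $P$ has finite excess.*

*(i) $\underline P$ and $P$ are the lower invariance pressure and the invariance pressure of an accessible triple with control range $U$ if and only if both are rate functionals, $\underline P$ is concave, and*
$$P(tg+(1-t)f)\ge tP(g)+(1-t)\underline P(f)\quad\text{for all }f,g\in C(U),\ t\in[0,1].$$

*(ii) $P$ is the invariance pressure of such a triple if and only if it is a star-shaped rate functional.*

*In both cases, the values on convex potentials can be realized by a control-affine system.*

*Proof.* Necessity follows from Proposition 3.1 and Corollary 3.5.

For sufficiency in (i), let $\Omega$ consist of the concave rate functionals $p$ with $\underline P\le p\le P$. This set is compact and convex, and it contains $\underline P$. Given $g$, define
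$$p(f)=\sup_{t\in[0,1],\,f'\in C(U)}\Big\{tP(g)+(1-t)\underline P(f')+\min\big(f-tg-(1-t)f'\big)\Big\}.$$
The assumed inequality gives $p\le P$. The choices $t=0$, $f'=f$ and $t=1$ give $p\ge\underline P$ and $p(g)\ge P(g)$. Taking convex combinations of the pairs $(t,(1-t)f')$ and using concavity of $\underline P$ shows that $p$ is concave. Thus $p\in\Omega$, and $P$ is the pointwise maximum of $\Omega$. Now apply Theorem 5.1 and Corollary 3.5.

For (ii), use (i) with $\underline P(f)=\min f$, noting that
$$P(tg+(1-t)f)\ge P(tg)+(1-t)\min f\ge tP(g)+(1-t)\min f.\qquad∎$$

**Corollary 5.3.** *Let $U$ be a convex body, $R>0$, and $P$ a star-shaped rate functional, possibly of infinite excess. Then some accessible triple with control range $U$ satisfies $P_{inv}(f,K,D)=P(f)$ whenever $\max f-\min f\le R$.*

*Proof.* Apply Corollary 5.2(ii) to $f\mapsto\min\{P(f),\ \min f+P(0)+R\}$. ∎

**Corollary 5.4.** *For all $0\le h_1\le h_2<\infty$ there is a control-affine accessible triple on $\mathbb R^6$ with control range $[-1,1]$ and*
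$$\liminf_{\tau\to\infty}\tfrac1\tau\log r_{inv}(\tau,K,D)=h_1,\qquad\limsup_{\tau\to\infty}\tfrac1\tau\log r_{inv}(\tau,K,D)=h_2.$$

*Proof.* Apply Theorem 5.1(ii) to the functionals $f\mapsto\min f+h$ with $h\in[h_1,h_2]$, and evaluate at $f=0$. ∎

**Example 5.5.** Let $U=[-1,1]$, $P(f)=\max f$ and $R=2$. The proof of Corollary 5.3 gives a control-affine system for which the potentials $f_t(u)=tu$ satisfy
$$P_{inv}(f_t,K,D)=|t|\qquad(|t|\le1).$$
So the invariance pressure of a control set need not be concave.

Likewise, the topological pressure $f\mapsto\sup_\nu\,(h_\nu+\int f\,d\nu)$ of a continuous self-map of a convex body with finite entropy is a star-shaped rate functional. On any bounded set of potentials it is therefore the invariance pressure of a control set. By Corollary 3.5, if such a convex pressure is not affine on a segment of potentials, then it fails to be a limit somewhere on that segment.

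**Remark 5.6.** The bound $R$ in Corollary 5.3 cannot simply be dropped. Let $\omega$ be a periodic control with a periodic trajectory through $\operatorname{int}B$, and let $\nu$ be the distribution of its values. Gronwall's inequality gives $\operatorname{vol}B(\tau,\omega)\ge e^{-C\tau}$ for $\tau\ge1$. By Theorem 3.4, $P_{inv}(f,K,D)\le C+\int f\,d\nu$ for all $f$, which excludes $P(f)=\max f$. We do not characterize the pressures of infinite excess on all of $C(U)$. Also, system (5.5) uses flat functions, and we do not know whether the limit can fail to exist for real analytic systems.

## References

[1] E. Castagnoli, G. Cattelan, F. Maccheroni, C. Tebaldi and R. Wang, *Star-shaped risk measures*, Oper. Res. 70 (2022); arXiv:2103.15790.

[2] M. Christ, A. Nagel, E. M. Stein and S. Wainger, *Singular and maximal Radon transforms: analysis and geometry*, Ann. of Math. 150 (1999).

[3] F. Colonius, J. A. N. Cossich and A. J. Santana, *Invariance pressure of control sets*, SIAM J. Control Optim. 56 (2018); arXiv:1805.11858.

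[4] F. Colonius, J. A. N. Cossich and A. J. Santana, *Bounds for invariance pressure*, J. Differential Equations 268 (2020); arXiv:1904.04768.

[5] F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, 2000.

[6] A. Da Silva and C. Kawan, *Invariance entropy of hyperbolic control sets*, Discrete Contin. Dyn. Syst. 36 (2016); arXiv:1408.2416.

[7] C. Kawan, *Lower bounds for the strict invariance entropy*, Nonlinearity 24 (2011).

[8] C. Kawan, *Invariance Entropy for Deterministic Control Systems*, Lecture Notes in Math. 2089, Springer, 2013.

[9] C. Kawan, *Control of chaos with minimal information transfer*, arXiv:2003.06935.

[10] T. Kucherenko and A. Quas, *Flexibility of the pressure function*, Comm. Math. Phys. 395 (2022); arXiv:2108.00451.

[11] C. A. Rogers, *A note on coverings*, Mathematika 4 (1957).

[12] K. Sigmund, *On dynamical systems with the specification property*, Trans. Amer. Math. Soc. 190 (1974).

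[13] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[14] S. Yao, *Invariance entropy in the dust*, arXiv:2607.02279.
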